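# One Bit per Coordinate: What Marginal Penalties Add to Minibatch Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models that solve an optimal transport problem on each minibatch need no critic network, but in high dimensions they tend to lose the spread of the data. The Penalized Optimal Transport Network (POTNet) of Lu, Zhong and Wong counters this by penalizing the coordinate marginals. Its theory concerns the full-sample loss, and leaves open what a generator learns from the minibatch loss on which it is trained.

We prove a structure theorem that holds for every data distribution on $[0,1]^d$, every batch size $m$ and every penalty on one-dimensional marginals. Each local minimizer, and each sufficiently accurate approximate minimizer, is within $\varepsilon\sqrt d$ of the vertices of $(2m)^{O_\varepsilon(1)}$ axis-parallel boxes. The number of boxes does not depend on $d$. Thus the joint term sustains $O_\varepsilon(\log 2m)$ bits of diversity, and each penalized coordinate adds at most one bit. Consequently, no target whose relative entropy to the uniform law is $O(d)$ can be learned without a batch size exponential in $d$, even from unlimited data. For weakly dependent targets we identify the learned distribution, find the penalty weight at which marginal tails are restored, and show that the one bit is attained. Exponential lower bounds persist for higher-order marginals and for the squared cost.

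## 1 Introduction

A synthetic table can replace a real one only if it reproduces both the individual columns and the way they vary together. The columns are easy to check. An error in their joint behavior is harder to see, and it passes into every multivariate analysis of the synthetic data.

Minibatch optimal transport is a simple way to train a generator for this task (Genevay et al., 2018; Fatras et al., 2021). At each step, $m$ generated rows are matched to $m$ real rows, and the generator is updated to shorten the matching. This avoids adversarial training. However, the resulting samples are often blurred or too concentrated (Stanczuk et al., 2021).

Lu, Zhong and Wong (2024) proposed a remedy: add to the joint Wasserstein distance a weighted sum of distances between one-dimensional marginals. Marginals can be estimated accurately in any dimension, and the hope is that they will steer the joint distribution away from collapse. Their experiments show clear gains. Their theorems, however, describe the minimizer of the full-sample loss, whereas their algorithm minimizes an average over minibatches. For a sufficiently rich generator, the full-sample loss is minimized by the empirical measure with or without the penalty. It therefore explains neither the collapse nor its repair.

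In this paper we study the minibatch objective itself and ask how much diversity a marginal penalty can restore. Our contributions are as follows. First, we show that the answer is at most one bit per penalized coordinate, for every data distribution and every choice of weights. Up to a small error, a generated row is obtained by choosing one of polynomially many boxes and then one of its vertices. It follows that every target with relative entropy $O(d)$ requires batch size $e^{\Omega(d)}$. Second, for weakly dependent targets we solve the problem explicitly. Weights of order $d^{-1/2}$ restore the marginal tails, but all coordinates of a generated row then lie at the same distance from their means. Third, we examine three natural modifications: sparse families of higher-order marginals, all marginals of a fixed order, and the squared cost. None removes the need for exponentially large batches.

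The paper proceeds as follows. Section 2 fixes notation. Section 3 defines the objective and discusses earlier work. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$, $\mathcal X=[0,1]^d$, and $\|\cdot\|$ for the Euclidean norm. The cube is the range of min-max scaled data. Its diameter is $\sqrt d$, so an error of order $\sqrt d$ is a constant error per coordinate. The set of probability distributions on $\mathcal X$ is $\mathcal P(\mathcal X)$. For $S\subseteq[d]$, $Q_S$ is the marginal of $Q$ on $S$, and $Q_j=Q_{\{j\}}$. We write $\mathrm{KL}(P)$ for the relative entropy of $P$ with respect to the uniform law on $\mathcal X$. A density bounded by $e^{bd}$ gives $\mathrm{KL}(P)\le bd$.

**Wasserstein distance.** For $p\ge1$, $W_p(P,Q)^p$ is the infimum of $\mathbb E\|X-Y\|^p$ over couplings of $X\sim P$ and $Y\sim Q$.

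**Minibatch Wasserstein loss.** Let $X^{(1)},\dots,X^{(m)}$ be i.i.d. from the data distribution $P$. Independently, let $Y^{(1)},\dots,Y^{(m)}$ be i.i.d. from the generative distribution $Q$. Define

$$\mathcal W_m(P,Q):=\mathbb E\Big[\min_{\sigma}\frac1m\sum_{i=1}^m\|X^{(i)}-Y^{(\sigma(i))}\|\Big],$$

where $\sigma$ ranges over permutations of $[m]$. We will use the elementary bounds

$$W_1(P,Q)\le\mathcal W_m(P,Q),\qquad|\mathcal W_m(P,Q)-\mathcal W_m(P,Q')|\le W_1(Q,Q'),\tag{2.1}$$

and, for distributions $\mu,\nu$ on $[0,1]$,

$$\mathcal W_m(\mu,\nu)\le W_1(\mu,\nu)+m^{-1/2}.\tag{2.2}$$

They are verified in Appendix A.

## 3 Marginally Penalized Minibatch Transport

### 3.1 The Training Objective

**Definition 3.1 (Marginal Penalty).** Let $\mathcal A$ be a collection of subsets of $[d]$. A *marginal penalty on $\mathcal A$* is any function $\Psi:\mathcal P(\mathcal X)\to\mathbb R\cup\{+\infty\}$ that depends on $Q$ only through $(Q_S)_{S\in\mathcal A}$. The *training objective* is

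$$\mathcal L(Q):=\mathcal W_m(P,Q)+\Psi(Q).$$

The two main examples, with weights $\lambda_S\ge0$, are

$$\Psi_{\rm batch}(Q)=\sum_{S\in\mathcal A}\lambda_S\mathcal W_m(P_S,Q_S),\qquad\Psi_{\rm exact}(Q)=\sum_{S\in\mathcal A}\lambda_SW_1(P_S,Q_S).$$

With $\Psi_{\rm batch}$ and $\mathcal A$ the collection of singletons, $\mathcal L$ is the expected loss of POTNet. Larger sets give the generalized loss in Appendix A of Lu, Zhong and Wong (2024). The value $+\infty$ allows hard constraints.

**Definition 3.2 (Approximate Minimizer and Stability).** Let $\eta\ge0$ and $\mathcal L(Q)<\infty$. We call $Q$ an *$\eta$-minimizer* if $\mathcal L(Q)\le\inf\mathcal L+\eta\sqrt d$. We call $Q$ *$\eta$-stable* if for every $Q'\in\mathcal P(\mathcal X)$ there is $t\in(0,1]$ with

$$\mathcal L\big((1-t)Q+tQ'\big)\ge\mathcal L(Q)-t\eta\sqrt d .$$

**Remark 3.1.** Every $\eta$-minimizer is $\eta$-stable. Every local minimizer, in $W_1$ or in total variation, is $0$-stable. For the two penalties above, $\mathcal L$ is continuous by (2.1), so minimizers exist. The infimum is also unchanged if we restrict to a generator class that is dense in $\mathcal P(\mathcal X)$. Nothing is lost by working on the cube, because clipping a generated row to it can only lower each term.

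**Related works.** Bellemare et al. (2017) showed that the minibatch loss can have the wrong minimizer for Bernoulli targets. Kwon et al. (2021) noted that it is minimized by a median when $d=m=1$. Stanczuk et al. (2021) connected the loss with $k$-medians clustering, and found numerically that concentrated distributions score better than the truth in high dimensions. For population entropic transport with a linear generator and Gaussian data, Reshetova et al. (2021) obtained a soft-thresholded form of principal component analysis. Arora et al. (2017) showed that *some* generator with small support nearly fools any discriminator class of bounded size. In contrast, Theorem 4.1 constrains *every* minimizer for *every* target. We know of no earlier description of the minimizers under a marginal penalty.

Our proofs use the average of the batch matchings, which was studied by Fatras et al. (2021), Pooladian et al. (2023), Boïté et al. (2026) and Jeon (2026). That this average carries at most $\log m$ nats is a union bound, for which we claim no novelty. It is in the spirit of information-constrained transport (Bai et al., 2023; Liu, 2026). Conditioning on a few auxiliary samples is borrowed from Maurey's empirical method (Pisier, 1981) and from pinning arguments (Montanari, 2008; Raghavendra and Tan, 2012). We also use rejection sampling as in Harsha et al. (2010). The new step is a recoupling of the coordinates that preserves the marginals and lowers the loss.

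### 3.2 Measuring Diversity

**Definition 3.3 (Box).** For $J\subseteq[d]$, a *$J$-box* is a set $\prod_{j=1}^d[a_j,b_j]\subseteq\mathcal X$ with $a_j=b_j$ for $j\notin J$. Its *vertices* are the at most $2^{|J|}$ points of $\prod_j\{a_j,b_j\}$.

**Definition 3.4 (Diversity).** The *diversity* $H_\varepsilon(Q)$ is the minimum of $\log_2|\mathcal V|$ over finite sets $\mathcal V$ with $\mathbb E_{Y\sim Q}\operatorname{dist}(Y,\mathcal V)^2\le\varepsilon^2d$.

This is the number of bits needed to describe a generated row to accuracy $\varepsilon$ per coordinate. By comparing volumes, a distribution with density at most $e^{bd}$ has diversity at least $d\log_2(1/\varepsilon)-O_b(d)$.

## 4 Theoretical Analysis

Section 4.1 gives the structure theorem and its consequence for the batch size. Section 4.2 identifies the learned distribution for weakly dependent data. Section 4.3 treats modified objectives.

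### 4.1 Structure of Minimizers and the Required Batch Size

**Theorem 4.1.** *Let $P\in\mathcal P(\mathcal X)$, $m\ge1$ and $J\subseteq[d]$ be arbitrary, and let $\Psi$ be any penalty that depends only on $(Q_j)_{j\in J}$. Fix $\varepsilon\in(0,1)$ and set $r=\lceil2^{12}\varepsilon^{-8}\rceil$. If $Q$ is $(\varepsilon^4/32)$-stable, then there are at most $r(mr)^r$ $J$-boxes whose set of vertices $\mathcal V$ satisfies*

$$\mathbb E_{Y\sim Q}\operatorname{dist}(Y,\mathcal V)^2\le\varepsilon^2d .$$

*In particular, for a universal constant $C$,*

$$H_\varepsilon(Q)\le|J|+C\varepsilon^{-8}\log(2m/\varepsilon).$$

*If $J=\emptyset$, then $(\varepsilon^2/8)$-stability suffices and one may take $r=\lceil2^8\varepsilon^{-4}\rceil$.*

**Remark 4.1.** Without a penalty, the learned distribution collapses onto a number of points that is polynomial in $m$ and independent of $d$. A penalty turns each point into the vertex set of a box and can do no more. For binary features the bound is no restriction. For continuous features it is a severe one.

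**Remark 4.2.** The proof uses only that each real row has law $P$ and that the real batch is independent of the generated batch. The theorem therefore covers batches drawn without replacement from a data set, with $P$ the empirical measure.

**Corollary 4.1.1.** *For every $b\ge0$ there is $c>0$ with the following property. Suppose that $d\ge1/c$ and $m\le e^{cd}$. Let $Q$ be $c$-stable for any data distribution and any penalty on one-dimensional marginals. Then*

$$W_1(P^*,Q)\ge c\sqrt d\qquad\text{for every }P^*\text{ with }\mathrm{KL}(P^*)\le bd.$$

*Conversely, let $\Psi=\sum_j\lambda_j\mathcal W_m(P_j,Q_j)$ with $\lambda_j\in[0,1]$. If $m\ge d\lceil3/\varepsilon\rceil^{d+2}$, then every minimizer satisfies $W_1(P,Q)\le\varepsilon\sqrt d$.*

**Remark 4.3.** Taking $P=P^*$ shows that the batch size needed for small fixed accuracy is $e^{\Theta(d)}$ for each such target individually, even with unlimited data. The obstruction is therefore not statistical. For example, a product distribution is learned to accuracy $n^{-1/4}\sqrt d$ from $n$ observations by multiplying the empirical marginals. There is no conflict with the theorems of Lu, Zhong and Wong (2024), which concern the full-sample loss.

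### 4.2 The Learned Distribution under Weak Dependence

Suppose that all coordinates of $X\sim P$ have the same law $\mu$, with mean $\bar x$ and variance $v>0$. Assume that

$$\log\mathbb E\exp\big\{t\big(\|X-y\|^2-\mathbb E\|X-y\|^2\big)\big\}\le\kappa dt^2/2\qquad\text{for all }y\in\mathcal X,\ t\in\mathbb R.\tag{4.1}$$

By Hoeffding's lemma, independent coordinates satisfy (4.1) with $\kappa=1/4$. By Hölder's inequality, $\ell$-dependent sequences then satisfy it with $\kappa=(\ell+1)/4$.

We use the POTNet penalty with equal weights $\lambda_j=\gamma/\sqrt d$. Put $\tau=\gamma\sqrt{v/(1-\gamma^2)}$ if $\gamma<1$, and $\tau=\infty$ otherwise. Let $\mu_\gamma$ be the law obtained by clipping a sample from $\mu$ to $[\bar x-\tau,\bar x+\tau]$. For $Y\sim Q$, write $R_j=|Y_j-\bar x|$ and $\bar R=(d^{-1}\sum_jR_j^2)^{1/2}$.

**Theorem 4.2.** *In this setting there is $C=C(v,\kappa)$ such that, for all $\gamma\ge0$, every $\eta$-minimizer $Q$ satisfies*

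$$\frac1d\sum_{j=1}^dW_2(Q_j,\mu_\gamma)^2\le C\zeta,\qquad\frac1d\sum_{j=1}^d\mathbb E(R_j-\bar R)^2\le C\sqrt\zeta,$$

*where $\zeta=\eta+\sqrt{\log(2m)/d}+m^{-1/2}$. Conversely, if $Q_j=\mu_\gamma$ for all $j$ and $R_1=\dots=R_d$ almost surely, then $Q$ is an $\eta$-minimizer with $\eta=C\sqrt{\log(2m)/d}+\gamma m^{-1/2}$.*

**Remark 4.4.** When $1\ll m$ and $\log m\ll d$, a generated row is essentially one random magnitude together with $d$ signs. The description does not involve the dependence structure of $P$. The theorem also confirms the intended effect of the penalty. To leading order, the marginal tails are intact exactly when $\tau$ is at least the largest deviation from $\bar x$ in the support of $\mu$. The choice $\lambda_j=d^{-1/2}$ always suffices.

**Corollary 4.2.1.** *Let $P$ be uniform on $\mathcal X$, and let $d,m\to\infty$ with $\log m=o(d)$.*

*(a) For any choice of $\gamma=\gamma_d$, every sequence of $o(1)$-minimizers satisfies $W_1(P,Q)\ge(48^{-1/2}-o(1))\sqrt d$.*

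*(b) We have $\mu_\gamma=\mu$ if and only if $\gamma\ge\sqrt3/2$. Fix such a $\gamma$. Let $Q^\circ$ be the law of $\frac12(\mathbf 1+Us)$, where $U$ is uniform on $[0,1]$ and $s$ is independent and uniform on $\{\pm1\}^d$. Then $Q^\circ$ is an $o(1)$-minimizer, and for $\varepsilon\le1/32$,*

$$H_\varepsilon(Q^\circ)\ge\big(1-h_2(256\varepsilon^2)\big)d-1,$$

*where $h_2$ is the binary entropy in bits.*

**Remark 4.5.** By (b), the coefficient of $|J|$ in Theorem 4.1 cannot be lowered. For comparison with (a), a generator that always outputs the center of the cube has error $(12^{-1/2}+o(1))\sqrt d$. No weight reduces this error by more than half.

### 4.3 Higher-Order Marginals and the Squared Cost

The *graph of $\mathcal A$* joins two coordinates if they lie in a common member of $\mathcal A$.

**Theorem 4.3.** *In each setting below there is $c>0$, depending only on the parameters named in it, such that the following holds for $d\ge1/c$ and $m\le e^{cd}$. There is $P'$ with $P'_S=P_S$ for all $S\in\mathcal A$ and*

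$$\mathcal W_m(P,P')\le\mathcal W_m(P,P)-c\sqrt d.\tag{4.2}$$

*(a) Sparse families. The graph of $\mathcal A$ has average degree at most $K$, and $P$ is any distribution with $\mathrm{KL}(P)\le bd$.*

*(b) All marginals of order $k$. The collection $\mathcal A$ consists of all sets of size at most $k$, and $P$ has the smooth positive density*

$$p(x)=\int_0^1\prod_{j=1}^d\Big(1+\big(t-\tfrac12\big)\cos2\pi x_j\Big)\,dt .$$

*(c) Squared cost. The cost in $\mathcal W_m$ is replaced by $\|x-y\|^2/(2\sqrt d)$, the collection $\mathcal A$ consists of singletons, and $m\ge2$. For some $\alpha,\theta>0$, the covariance matrix of $P$ has an eigenvalue at least $\theta d$, and the conditional law of each $X_j$ given $X_1,\dots,X_{j-1}$ dominates $\alpha\omega_j$, where $\omega_j$ is a fixed law on $[0,1]$ with variance at least $\alpha$.*

*Consequently, let $\Psi$ be a penalty on $\mathcal A$ with $\Psi(P)<\infty$ and $\Psi(Q)\ge\Psi(P)-\Lambda W_1(P,Q)$ for all $Q$, where $\Lambda\ge0$. Then every $(c/2)$-minimizer satisfies*

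$$W_1(P,Q)\ge\frac{c\sqrt d}{2(1+\Lambda)} .$$

**Remark 4.6.** For $\Psi_{\rm exact}$ we may take $\Lambda=0$, however large the weights are. For $\Psi_{\rm batch}$, (2.1) allows $\Lambda=\sup_{\|y\|=1}\sum_S\lambda_S\|y_S\|$. This is bounded when each coordinate carries total weight $O(d^{-1/2})$, which is the scale in Theorem 4.2.

**Remark 4.7.** Part (a) applies to a Markov random field with bounded potentials on a graph of bounded degree, even when all its clique marginals are penalized. Part (c) includes discrete data. It covers, for instance, a balanced mixture of two product Bernoulli laws with parameters $1/3$ and $2/3$.

**Why the penalty adds only one bit.** A generated row carries at most $\log m$ nats about the real row to which it is matched. Its remaining randomness is noise that lengthens the match. Without a penalty, the optimizer removes this noise. A marginal penalty forces each column to keep it, but does not control how it is distributed among rows. The Euclidean distance is the square root of a sum over coordinates, so it is cheaper to make some rows noisy in every coordinate and other rows quiet in every coordinate. This sorting can continue until each coordinate has only two possible values left, given the box.

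## 5 Concluding Remarks

Marginal penalties restore the marginals of a minibatch transport generator, including their tails. They do not restore a high-dimensional continuous joint distribution, because they add at most one bit of diversity per coordinate. In particular, accurate column histograms are weak evidence for the quality of such a generator.

The results concern the objective, with independent generated rows and an unrestricted generator. A limited architecture or early stopping may keep a network away from the minimizers. The constants in Theorem 4.1 are large, so it is not a numerical prediction for tables with a few dozen columns. We have not optimized the powers of $\varepsilon$, and we have shown that the one bit is attained only by approximate minimizers. Finally, our argument does not cover losses with a repulsive term between generated rows, such as the energy distance or the Sinkhorn divergence. It would be interesting to know what a marginal penalty contributes to those.

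## References

- Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets (GANs). arXiv:1703.00573.
- Bai, Y., Wu, X. and Özgür, A. (2023). Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Trans. Inform. Theory* 69.
- Bellemare, M. G. et al. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- Boïté, S., Delon, J. and Nadjahi, K. (2026). Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Fatras, K., Zine, Y., Majewski, S., Flamary, R., Gribonval, R. and Courty, N. (2021). Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.
- Genevay, A., Peyré, G. and Cuturi, M. (2018). Learning generative models with Sinkhorn divergences. *AISTATS*.
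- Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56.
- Jeon, J. (2026). Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230.
- Kwon, D., Kim, Y., Montúfar, G. and Yang, I. (2021). Training Wasserstein GANs without gradient penalties. arXiv:2110.14150.
- Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.
- Lu, W. S., Zhong, C. and Wong, W. H. (2024). Efficient generative modeling via penalized optimal transport network. arXiv:2402.10456.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
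- Pooladian, A.-A. et al. (2023). Multisample flow matching: Straightening flows with minibatch couplings. *ICML*.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Reshetova, D., Bai, Y., Wu, X. and Özgür, A. (2021). Understanding entropic regularization in GANs. arXiv:2111.01387.
- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.
- Stanczuk, J., Etmann, C., Kreusser, L. M. and Schönlieb, C.-B. (2021). Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.

# Appendix

## A Properties of the Minibatch Loss

Let $\sigma$ be the lexicographically first optimal permutation, and let $I$ be independent and uniform on $[m]$. We call the law $\pi$ of $(X^{(I)},Y^{(\sigma(I))})$ the *matched-pair law*.

**Lemma A.1.** *Let $(X,Y)\sim\pi$.*

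*(i) We have $X\sim P$, $Y\sim Q$ and $\mathcal W_m(P,Q)=\mathbb E\|X-Y\|$.*

*(ii) We have $\pi\le m\,P\otimes Q$. Hence $\pi(\cdot\mid y)\le mP$ for $Q$-almost every $y$.*

*(iii) If $Y'\sim Q'$ is conditionally independent of $X$ given $Y$, then for $t\in[0,1]$,*

$$\mathcal W_m\big(P,(1-t)Q+tQ'\big)-\mathcal W_m(P,Q)\le t\big(\mathbb E\|X-Y'\|-\mathbb E\|X-Y\|\big).$$

*The same statements hold for any continuous cost.*

*Proof.* Part (i) holds because $\sigma$ is a permutation. For a Borel set $B$,

$$\pi(B)=\frac1m\sum_{i,l}\mathbb P\big(\sigma(i)=l,\ (X^{(i)},Y^{(l)})\in B\big)\le m(P\otimes Q)(B),$$

which gives (ii). For (iii), pass each generated row independently through the kernel $(1-t)\delta_y+t\,\mathrm{Law}(Y'\mid Y=y)$. The new rows are i.i.d. with law $(1-t)Q+tQ'$ and independent of the real batch. Matching them by the old permutation $\sigma$ gives the bound. ∎

Part (i) gives the first inequality in (2.1). Part (iii), with $t=1$ and an optimal coupling of $Y$ and $Y'$, gives the second. On $[0,1]$, the distance $W_1$ is the $L^1$ distance between distribution functions. An empirical distribution function has pointwise standard deviation at most $1/(2\sqrt m)$, which gives (2.2).

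**Lemma A.2.** *If $X^1,\dots,X^r$ are i.i.d. with law $\nu\in\mathcal P(\mathcal X)$, then*

$$\mathbb E\sup_{y\in\mathcal X}\Big\{\int\|x-y\|\,\nu(dx)-\frac1r\sum_{i=1}^r\|X^i-y\|\Big\}\le\sqrt{d/r}.$$

*Proof.* Let $o$ be the center of the cube. The kernel $\frac12(\|x-o\|+\|y-o\|-\|x-y\|)$ is positive semidefinite (Schoenberg, 1938). It therefore equals $\langle\Phi(x),\Phi(y)\rangle$ for a continuous map $\Phi$ into a Hilbert space, and $\|\Phi(x)\|^2=\|x-o\|\le\sqrt d/2$. The expression in braces equals

$$\Big[\int\|x-o\|\,\nu(dx)-\frac1r\sum_i\|X^i-o\|\Big]+2\Big\langle\frac1r\sum_i\Phi(X^i)-\mathbb E\Phi(X^1),\ \Phi(y)\Big\rangle.$$

The first term has mean zero and does not depend on $y$. By Cauchy–Schwarz, the supremum of the second has mean at most $2(\sqrt d/(2r))^{1/2}(\sqrt d/2)^{1/2}=\sqrt{d/r}$. ∎

## B Proofs of Theoretical Results from Section 4

### B.1 Proof of Theorem 4.1

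We first split a distribution on the line into an inner and an outer half with the same mean.

**Lemma B.1.** *For every law $\nu$ on $[0,1]$ there are laws $\nu^+,\nu^-$, points $0\le a\le b\le1$ and a number $\Delta\ge0$, all depending measurably on $\nu$, such that $\nu=\frac12(\nu^++\nu^-)$ and*

$$\int(x-y)^2\nu^\pm(dy)=\int(x-y)^2\nu(dy)\pm\Delta\quad\text{for all }x\in\mathbb R,\qquad\int\operatorname{dist}(y,\{a,b\})^2\nu(dy)\le\Delta.$$

*Proof.* Let $q:[0,1]\to[0,1]$ be the quantile function of $\nu$. The continuous function $u\mapsto2\int_u^{u+1/2}q$ is at most the mean of $\nu$ at $u=0$, and at least that mean at $u=1/2$. Take the smallest $u$ at which it equals the mean.

Let $\nu^-$ and $\nu^+$ be the images under $q$ of the uniform laws on $[u,u+\frac12]$ and on its complement in $[0,1]$. They have the same mean, and their average is $\nu$. Put $a=q(u)$, $b=q(u+\frac12)$ and $p(y)=(y-a)(y-b)$. Then $p\le0$ under $\nu^-$ and $p\ge0$ under $\nu^+$, so

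$$\Delta:=\int|p|\,d\nu=\frac12\int p\,d(\nu^+-\nu^-).$$

The difference $(x-y)^2-p(y)$ is affine in $y$, which gives the first identity. The second claim follows from $\operatorname{dist}(y,\{a,b\})^2\le|p(y)|$. ∎

The next proposition is the main step. Coordinates in $J$ are recoupled, those in $J_0$ are averaged, and those in $F$ are frozen.

**Proposition B.1.** *Let $P,Q\in\mathcal P(\mathcal X)$, let $[d]=J\sqcup J_0\sqcup F$, and let $r\ge1$ be an integer. Put $N=r(mr)^r$. There exist*

- *a law $Q'\in\mathcal P(\mathcal X)$,*
- *numbers $\bar V,\bar\Delta\ge0$, with $\bar V=0$ if $J_0=\emptyset$ and $\bar\Delta=0$ if $J=\emptyset$, and*
- *Borel functions $a_j^\ell\le b_j^\ell$ from $[0,1]^F$ to $[0,1]$, for $\ell\in[N]$ and $j\notin F$, with $a_j^\ell=b_j^\ell$ for $j\in J_0$,*

*such that the following hold.*

*(i) If $S\subseteq J\cup F$ and $|S\cap J|\le1$, then $Q'_S=Q_S$.*

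*(ii) For all $t\in[0,1]$,*

$$\mathcal W_m\big(P,(1-t)Q+tQ'\big)\le\mathcal W_m(P,Q)-t\sqrt d\Big(\frac{\bar V}2+\frac{\bar\Delta^2}8-\frac2{\sqrt r}\Big).$$

*(iii) For $Y\sim Q$,*

$$\mathbb E\min_{\ell\in[N]}\sum_{j\notin F}\operatorname{dist}\big(Y_j,\{a_j^\ell(Y_F),b_j^\ell(Y_F)\}\big)^2\le(\bar V+\bar\Delta+e^{-r})\,d.$$

*Proof.* **Step 1: a short description of $Y$.** Let $Y\sim Q$. Given $Y$, draw $X,X^1,\dots,X^r$ independently from $\pi(\cdot\mid Y)$. Set

$$T_i=\max\big\{1,\lceil r\|X^i-Y\|/\sqrt d\,\rceil\big\}\in[r],\qquad D_i=T_i\sqrt d/r.$$

Then $D_i\le\sqrt d$ and

$$\|X^i-Y\|\le D_i\le\|X^i-Y\|+\sqrt d/r.\tag{B.1}$$

Let $Z=(X^i,T_i)_{i\le r}$ and $Z^+=(Z,Y_F)$. By Lemma A.1(ii), for $Q$-almost every $y$,

$$\mathrm{Law}(Z\mid Y=y)\le M\varrho,\qquad M=(mr)^r,\quad\varrho=(P\otimes\mathrm{Unif}[r])^{\otimes r}.\tag{B.2}$$

**Step 2: recoupling.** For $j\in J$, apply Lemma B.1 to the conditional law of $Y_j$ given $Z^+$. This yields $\nu_j^\pm,a_j,b_j,\Delta_j$ as Borel functions of $Z^+$. For $j\in J_0$, put $a_j=b_j=\mathbb E[Y_j\mid Z^+]$. Define

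$$\Delta=\sum_{j\in J}\Delta_j,\qquad V=\sum_{j\in J_0}\operatorname{Var}(Y_j\mid Z^+),\qquad\bar\Delta=\frac{\mathbb E\Delta}d,\qquad\bar V=\frac{\mathbb EV}d.$$

Toss *one* independent fair coin $\xi\in\{\pm1\}$. Given $(Z^+,\xi)$, use fresh randomness to draw $Y_j'\sim\nu_j^\xi$ for each $j\in J$. Set $Y'_j=a_j$ for $j\in J_0$, and $Y'_F=Y_F$. Let $Q'$ be the law of $Y'$.

For each $j\in J$, the pairs $(Z^+,Y'_j)$ and $(Z^+,Y_j)$ have the same law. This proves (i).

**Step 3: the loss decreases.** Both $X^i$ and $D_i$ are functions of $Z^+$. Summing over coordinates and using Lemma B.1 and (B.1), we obtain

$$\mathbb E\big[\|X^i-Y'\|^2\mid Z^+,\xi\big]=\mathbb E\big[\|X^i-Y\|^2\mid Z^+\big]-V+\xi\Delta\le B_i+\xi\Delta,$$

where $B_i=D_i^2-V$. In particular, $0\le\Delta\le B_i\le d$.

For $u\in[0,1]$ we have $\frac12(\sqrt{1+u}+\sqrt{1-u})\le1-u^2/8$, because the square of the left side is $\frac12(1+\sqrt{1-u^2})\le1-u^2/4$. Jensen's inequality therefore gives

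$$\mathbb E\big[\|X^i-Y'\|\mid Z^+\big]\le\frac{\sqrt{B_i+\Delta}+\sqrt{B_i-\Delta}}2\le\sqrt{B_i}-\frac{\Delta^2}{8d^{3/2}}\le D_i-\frac V{2\sqrt d}-\frac{\Delta^2}{8d^{3/2}}.$$

Given $Y$, the variable $X$ is independent of $(Z,Y')$. Apply Lemma A.2 conditionally on $Y$. That bound is uniform in $y$, so it applies at $y=Y'$ even though $Y'$ depends on $X^1,\dots,X^r$. Using also $\mathbb E\Delta^2\ge(\mathbb E\Delta)^2$ and (B.1), we get

$$\begin{aligned}\mathbb E\|X-Y'\|&\le\frac1r\sum_i\mathbb E\|X^i-Y'\|+\sqrt{d/r}\\&\le\mathbb E\|X-Y\|+\frac{\sqrt d}r+\sqrt{d/r}-\sqrt d\Big(\frac{\bar V}2+\frac{\bar\Delta^2}8\Big).\end{aligned}$$

Lemma A.1(iii) now proves (ii).

**Step 4: finitely many descriptions suffice.** Let

$$f(y,z)=\sum_{j\notin F}\operatorname{dist}\big(y_j,\{a_j(z,y_F),b_j(z,y_F)\}\big)^2\in[0,d].$$

By Lemma B.1, $\mathbb Ef(Y,Z)\le(\bar V+\bar\Delta)d$.

Draw $z_1,\dots,z_N$ i.i.d. from $\varrho$. For a fixed $y$, accept each $z_\ell$ independently with probability $M^{-1}\frac{d\,\mathrm{Law}(Z\mid Y=y)}{d\varrho}(z_\ell)$, which is at most one by (B.2). None is accepted with probability $(1-1/M)^{Mr}\le e^{-r}$. Given that one is accepted, the first accepted point has law $\mathrm{Law}(Z\mid Y=y)$. Hence

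$$\mathbb E\min_\ell f(y,z_\ell)\le\mathbb E[f(Y,Z)\mid Y=y]+e^{-r}d.$$

Integrate over $y\sim Q$, and fix a realization of $z_1,\dots,z_N$ that is no worse than the average. The functions $a_j^\ell=a_j(z_\ell,\cdot)$ and $b_j^\ell=b_j(z_\ell,\cdot)$ satisfy (iii). ∎

*Proof of Theorem 4.1.* Apply Proposition B.1 with $F=\emptyset$ and $J_0=[d]\setminus J$. The functions $a_j^\ell,b_j^\ell$ are then constants and define $N$ $J$-boxes. By (i), $\Psi$ is constant on the segment from $Q$ to $Q'$. So (ii) and $\eta$-stability imply

$$\bar V/2+\bar\Delta^2/8\le\eta+2r^{-1/2}.$$

With the stated parameters, the right side is at most $\varepsilon^4/16$. Thus $\bar V\le\varepsilon^2/8$ and $\bar\Delta\le\varepsilon^2/\sqrt2$. Also $e^{-r}\le\varepsilon^2/8$, so (iii) gives the claim. There are at most $N2^{|J|}$ vertices, which bounds $H_\varepsilon(Q)$.

If $J=\emptyset$, then $\bar\Delta=0$. The second choice of parameters gives $\bar V\le\varepsilon^2/2$ and $e^{-r}\le\varepsilon^2/2$. ∎

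### B.2 Proof of Corollary 4.1.1

**Lemma B.2.** *Let $|J|\ge\beta d$ with $\beta>0$, let $F=[d]\setminus J$, and let $a_j^\ell,b_j^\ell$ be Borel functions on $[0,1]^F$, for $j\in J$ and $\ell\in[N]$. Suppose that $N\le e^d$ and $\mathrm{KL}(P)\le bd$. Put $\varepsilon_0=\frac19e^{-(2b+3)/\beta}$. Then for $X\sim P$, with probability at least $1/2$,*

$$\min_\ell\sum_{j\in J}\operatorname{dist}\big(X_j,\{a_j^\ell(X_F),b_j^\ell(X_F)\}\big)^2>\varepsilon_0^2|J|.$$

*Proof.* Let $B\subseteq\mathcal X$ be the set where the inequality fails. For fixed $x_F$, its section is covered by $N2^{|J|}$ balls of radius $\varepsilon_0\sqrt{|J|}$ in $\mathbb R^J$. Each ball has volume at most $(\sqrt{2\pi e}\,\varepsilon_0)^{|J|}$. By Fubini's theorem,

$$\operatorname{vol}(B)\le e^d(9\varepsilon_0)^{\beta d}=e^{-(2b+2)d}.$$

Data processing for relative entropy gives $P(B)\log(1/\operatorname{vol}B)\le\mathrm{KL}(P)+\log2$. Hence $P(B)\le1/2$. ∎

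*Proof of Corollary 4.1.1.* Take $\varepsilon_0$ from Lemma B.2 with $\beta=1$. Apply Theorem 4.1 with $J=[d]$ and $\varepsilon=\varepsilon_0/4$. If $c$ is small in terms of $b$, then $c\le\varepsilon^4/32$, and the conditions $d\ge1/c$ and $m\le e^{cd}$ imply $r(mr)^r\le e^d$. The function $\operatorname{dist}(\cdot,\mathcal V)$ is $1$-Lipschitz. Its mean is at most $\varepsilon_0\sqrt d/4$ under $Q$, and at least $\varepsilon_0\sqrt d/2$ under $P^*$ by Lemma B.2. Therefore $W_1(P^*,Q)\ge\varepsilon_0\sqrt d/4$.

For the converse, let $L=\lceil3/\varepsilon\rceil$ and divide $\mathcal X$ into $L^d$ equal cubes, with $P$-masses $p_1,p_2,\dots$. Match two batches from $P$ within cubes as far as possible. The expected unmatched fraction is at most $\frac12\sum_l\sqrt{2p_l/m}\le\sqrt{L^d/m}\le1/L$. Hence $\mathcal W_m(P,P)\le2\sqrt d/L$. By (2.2), $\Psi(P)\le d/\sqrt m\le\sqrt d/L$. A minimizer therefore satisfies $W_1(P,Q)\le\mathcal L(Q)\le\mathcal L(P)\le\varepsilon\sqrt d$. ∎

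### B.3 Proofs of Theorem 4.2 and Corollary 4.2.1

We use the standard maximal inequality (Boucheron et al., 2013, Section 2.5). If $n$ random variables each satisfy $\log\mathbb Ee^{tG}\le s^2t^2/2$ for all $t>0$, then their maximum has mean at most $s\sqrt{2\log n}$.

*Proof of Theorem 4.2.* **Step 1: reduction to an explicit functional.** Let $\phi(u)=\sqrt{v+u^2}$ and $\rho=\sqrt{2\kappa\log(2m)/(vd)}$. Put

$$g(y)^2=\mathbb E\|X-y\|^2=dv+\|y-\bar x\mathbf 1\|^2,$$

so that $g(Y)=\sqrt d\,\phi(\bar R)$. The identity permutation and Jensen's inequality give $\mathcal W_m(P,Q)\le\mathbb Eg(Y)$.

In the other direction,

$$\|x-y\|\ge g(y)-\frac{(g(y)^2-\|x-y\|^2)_+}{\sqrt{dv}}.$$

Apply the maximal inequality to the $m$ variables $g(y)^2-\|X^{(i)}-y\|^2$ together with $0$, using (4.1). This gives $\mathbb E\min_i\|X^{(i)}-y\|\ge g(y)-\rho\sqrt d$. Consequently,

$$\mathbb E\phi(\bar R)-\rho\le\mathcal W_m(P,Q)/\sqrt d\le\mathbb E\phi(\bar R).\tag{B.3}$$

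Define

$$\mathcal E(Q)=\mathbb E\Big[\phi(\bar R)-\frac1d\sum_j\phi(R_j)\Big],\qquad\mathcal G(\nu)=\int\phi(y-\bar x)\,\nu(dy)+\gamma W_1(\mu,\nu),$$

and $\mathcal F(Q)=\mathcal E(Q)+d^{-1}\sum_j\mathcal G(Q_j)$. By (B.3), (2.1) and (2.2),

$$\mathcal F(Q)-\rho\le\mathcal L(Q)/\sqrt d\le\mathcal F(Q)+\gamma m^{-1/2}.\tag{B.4}$$

**Step 2: the marginal part.** The function $y\mapsto\phi(y-\bar x)+\gamma|x-y|$ is minimized at the clipped value of $x$. It is $(v/2)$-strongly convex on $[0,1]$, since $v\le1/4$ and $\phi''\ge v(5/4)^{-3/2}$ on $[-1,1]$. Integrate against an optimal $W_1$ coupling of $\mu$ and $\nu$ to get

$$\mathcal G(\nu)\ge\mathcal G(\mu_\gamma)+\frac v4W_2(\nu,\mu_\gamma)^2.\tag{B.5}$$

**Step 3: the dependence part.** Let $u_j=\phi(R_j)$ and $\bar u=\phi(\bar R)$. Then $\bar u^2=d^{-1}\sum_ju_j^2$, and $u_j,\bar u\le\sqrt5/2$. We have

$$\frac1d\sum_j(u_j-\bar u)^2=2\bar u\Big(\bar u-\frac1d\sum_ju_j\Big),\qquad(R_j-\bar R)^2\le|R_j^2-\bar R^2|\le\sqrt5\,|u_j-\bar u|.$$

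Thus $\mathcal E(Q)\ge0$, with equality exactly when $R_1=\dots=R_d$ almost surely. By Cauchy–Schwarz,

$$\frac1d\sum_j\mathbb E(R_j-\bar R)^2\le4\sqrt{\mathcal E(Q)}.\tag{B.6}$$

**Step 4: conclusion.** We have $\min\mathcal F=\mathcal G(\mu_\gamma)$, attained by every law in the converse statement. Such laws exist, since all coordinates may be taken equal. The converse now follows from (B.4).

For an $\eta$-minimizer, (B.4) gives

$$\mathcal E(Q)+\frac1d\sum_j\big(\mathcal G(Q_j)-\mathcal G(\mu_\gamma)\big)\le\eta+\rho+\gamma m^{-1/2}.\tag{B.7}$$

If $\gamma\le2$, the theorem follows from (B.5), (B.6) and (B.7).

Suppose that $\gamma>2$. Then $\mu_\gamma=\mu$, and $\mathcal G(\nu)-\mathcal G(\mu)\ge(\gamma-1)W_1(\mu,\nu)$ because $\phi$ is $1$-Lipschitz. By (B.7),

$$w:=\frac1d\sum_jW_1(\mu,Q_j)\le\eta+\rho+2m^{-1/2}.$$

This proves the first bound, since $W_2^2\le W_1$ on $[0,1]$.

For the second, use a single uniform variable and quantile functions to construct $X_0\sim\mu$ and $Y_j'\sim Q_j$ with $\mathbb E|Y_j'-X_0|=W_1(\mu,Q_j)$ for all $j$. The law $Q'$ of $Y'$ has the same marginals as $Q$, hence the same penalty. So (B.3) gives $\mathcal E(Q)\le\mathcal E(Q')+\eta+\rho$. Compare both terms of $\mathcal E(Q')$ with $\mathbb E\phi(X_0-\bar x)$. The map $t\mapsto\sqrt{v+t}$ is $(2\sqrt v)^{-1}$-Lipschitz on $[0,\infty)$, and $\phi$ is $1$-Lipschitz, so $\mathcal E(Q')\le w/\sqrt v+w$. Now apply (B.6). ∎

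*Proof of Corollary 4.2.1.* (a) Let $E$ be the set of $y\in\mathbb R^d$ for which all $|y_j-\frac12|$ are equal. By Theorem 4.2, $\mathbb E_Q\operatorname{dist}(Y,E)=o(\sqrt d)$. For $X\sim P$, the quantity $\operatorname{dist}(X,E)^2/d$ is the empirical variance of the variables $|X_j-\frac12|$, which tends to $1/48$ in probability. The claim follows because $\operatorname{dist}(\cdot,E)$ is $1$-Lipschitz.

(b) Here $v=1/12$, so $\tau\ge1/2$ exactly when $\gamma\ge\sqrt3/2$. The law $Q^\circ$ has uniform marginals and equal magnitudes. It is therefore an $o(1)$-minimizer by Theorem 4.2.

Suppose that $\mathbb E\operatorname{dist}(Y,\mathcal V)^2\le\varepsilon^2d$ for $Y\sim Q^\circ$. With probability at least $1/2$, both $U\ge1/4$ and $\|Y-y\|^2\le4\varepsilon^2d$ for some $y\in\mathcal V$. Each coordinate in which $s_j$ differs from the sign of $y_j-\frac12$ contributes at least $U^2/4$ to $\|Y-y\|^2$. On this event there are thus at most $256\varepsilon^2d$ such coordinates. So $|\mathcal V|$ Hamming balls of that radius cover half of $\{\pm1\}^d$. Each has at most $2^{h_2(256\varepsilon^2)d}$ points. ∎

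### B.4 Proof of Theorem 4.3

We first derive the last assertion from (4.2). A $(c/2)$-minimizer satisfies

$$\mathcal L(Q)\le\mathcal L(P')+c\sqrt d/2\le\mathcal L(P)-c\sqrt d/2.$$

By (2.1) and the assumption on $\Psi$, we also have $\mathcal L(Q)\ge\mathcal L(P)-(1+\Lambda)W_1(P,Q)$. In setting (c), the second bound in (2.1) still holds because the cost is $1$-Lipschitz in $y$ on $\mathcal X$. The assertion follows, and it remains to prove (4.2).

*Proof of (a).* By Turán's theorem, the graph of $\mathcal A$ has an independent set $J$ with $|J|\ge\beta d$, where $\beta=1/(K+1)$. Take $\varepsilon_0$ from Lemma B.2. Choose $r$ so that $e^{-r}\le\beta\varepsilon_0^2/4$ and $2r^{-1/2}\le\beta^2\varepsilon_0^4/256$. For small $c$ we have $r(mr)^r\le e^d$.

Apply Proposition B.1 with $Q=P$, $J_0=\emptyset$ and $F=[d]\setminus J$. Each $S\in\mathcal A$ meets $J$ at most once, so $P':=Q'$ has the required marginals. Part (iii) and Lemma B.2 give $\bar\Delta+e^{-r}\ge\beta\varepsilon_0^2/2$, and hence $\bar\Delta\ge\beta\varepsilon_0^2/4$. Part (ii) with $t=1$ shows that the loss decreases by at least $\beta^2\varepsilon_0^4\sqrt d/256$. ∎

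*Proof of (b).* **Step 1: reduction to one dimension.** The density $f_t(x)=1+(t-\frac12)\cos2\pi x$ has mean $1/2$ and variance

$$v_t=\frac1{12}+\frac{t-1/2}{2\pi^2}\ge\frac1{20}.$$

For a law $\Theta$ on $[0,1]$, let $P_\Theta=\int f_t^{\otimes d}\,\Theta(dt)$. Then $P=P_{\rm Unif}$. The marginals of $P_\Theta$ of order at most $k$ depend only on the first $k$ moments of $\Theta$. Define

$$g(s,t)=\sqrt{v_s+v_t}=\sqrt{\frac{a_0+s+t}{2\pi^2}},\qquad a_0=\frac{\pi^2}3-1>0,$$

and

$$M_m(\Theta)=\mathbb E\min_\sigma\frac1m\sum_ig(s_i,t_{\sigma(i)}),$$

where the $s_i$ are uniform, the $t_l$ have law $\Theta$, and all are independent.

Regard $s_i$ and $t_l$ as the latent parameters of the rows $X^{(i)}$ and $Y^{(l)}$. Given these parameters, $\|X^{(i)}-Y^{(l)}\|^2$ is a sum of $d$ independent $[0,1]$-valued variables, with mean $d\,g(s_i,t_l)^2\ge d/10$. Hoeffding's lemma and the maximal inequality give

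$$\big|\mathcal W_m(P,P_\Theta)-\sqrt d\,M_m(\Theta)\big|\le\sqrt{5\log(2m^2)}.$$

It therefore suffices to find $c_1>0$ and, for every $m$, a law $\Theta$ that has the same first $k$ moments as the uniform law and satisfies $M_m(\Theta)\le M_m(\mathrm{Unif})-c_1$.

**Step 2: the first variation.** Since $\partial_s\partial_tg<0$, the sorted matching is optimal. For uniform $\Theta$, a randomly chosen matched pair $(s,t)$ thus has the polynomial density

$$K_m(s,t)=\frac1m\sum_{i=1}^mB_i(s)B_i(t),$$

where $B_i$ is the density of the $i$th uniform order statistic. Both marginals of $K_m$ are uniform. Put

$$\psi_m(t)=\int_0^1K_m(s,t)\,\partial_tg(s,t)\,ds.$$

These functions are smooth, positive and uniformly bounded.

Let $\mathcal H$ be the linear space of polynomials $h=\frac{d^k}{dt^k}\big[t^{k+1}(1-t)^{k+1}q(t)\big]$, where $q$ is a polynomial. For $h\in\mathcal H$ we have $h(0)=h(1)=0$, and $\int_0^1t^lh'(t)\,dt=0$ for $0\le l\le k$. So for small $\delta>0$, the function $t+\delta h(t)$ is the distribution function of a law $\Theta$ with the required moments. Its inverse is $T(t)=t-\delta h(t)+O(\delta^2)$, uniformly in $t$. Replace each $t_l$ by $T(t_l)$ and keep the matching. Concavity of $g(s,\cdot)$ gives

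$$M_m(\Theta)\le M_m(\mathrm{Unif})-\delta\int_0^1h\psi_m+O(\delta^2),\tag{B.8}$$

where the implied constant depends on $h$ but not on $m$.

**Step 3: the first variation does not vanish.** If a smooth function $\psi$ is orthogonal to $\mathcal H$, then integration by parts gives $\psi^{(k)}=0$. So $\psi$ is a polynomial.

Expanding $K_m$ in powers of $a_0+s+t$ and integrating in $s$ shows that

$$\psi_m(t)=p_0(t)\sqrt{a_0+t}+p_1(t)\sqrt{a_0+1+t}$$

for polynomials $p_0,p_1$. If $\psi_m$ were a polynomial, analytic continuation around $-a_0$ and around $-a_0-1$ would force $p_0=p_1=0$. This contradicts $\psi_m>0$. Hence for each $m$, some $h\in\mathcal H$ has $\int h\psi_m>0$.

By (2.2), the matched pair satisfies $\mathbb E|s-t|\le m^{-1/2}$. It follows that $\int h\psi_m\to\int h\psi_\infty$ for every $h\in\mathcal H$, where $\psi_\infty(t)$ is a positive multiple of $(a_0+2t)^{-1/2}$. This is not a polynomial either, so one choice of $h$ keeps $\int h\psi_m$ above a positive constant for all large $m$. The remaining values of $m$ need only finitely many further choices. Fixing a sufficiently small $\delta$ in (B.8) yields $c_1$. ∎

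*Proof of (c).* Let $(X,Y)$ have the matched-pair law for the squared cost with $Q=P$. Write $\bar x=\mathbb EX$, $\Sigma=\operatorname{Cov}(X)$ and $h=\mathbb E[X\mid Y]$.

**Step 1: the matching detects a signal.** The optimal permutation maximizes $\sum_i\langle X^{(i)}-\bar x,Y^{(\sigma(i))}-\bar x\rangle$. It does at least as well as matching optimally within each of $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of indices. Each pair contributes $\frac12\mathbb E|G|$ in expectation, where

$$G=\langle X^{(1)}-X^{(2)},\,Y^{(1)}-Y^{(2)}\rangle.$$

We have $|G|\le d$ and $\mathbb EG^2=4\operatorname{tr}\Sigma^2\ge4\theta^2d^2$. Therefore

$$\sum_j\mathbb E|h_j-\bar x_j|\ge\mathbb E\langle h-\bar x,Y-\bar x\rangle\ge\tfrac16\mathbb E|G|\ge\tfrac23\theta^2d.\tag{B.9}$$

**Step 2: a swap that preserves the marginals.** Let $(\tilde Y,\tilde h)$ be an independent copy of $(Y,h)$. Set $Y_j'=\tilde Y_j$ if $(h_j-\tilde h_j)(\tilde Y_j-Y_j)>0$, and $Y_j'=Y_j$ otherwise. The swap event is symmetric in the two copies, so $Y'_j$ has the same law as $Y_j$. By the same symmetry,

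$$\Gamma:=\mathbb E\|X-Y\|^2-\mathbb E\|X-Y'\|^2=2\mathbb E\langle h,Y'-Y\rangle=\sum_j\mathbb E\big[(h_j-\tilde h_j)(\tilde Y_j-Y_j)\big]_+ .$$

By Lemma A.1(iii), it suffices to show that $\Gamma\ge\alpha^3\theta^2d/3$.

**Step 3: the gain.** Given $Y$, draw $Z=(X^1,\dots,X^r)$ i.i.d. from $\pi(\cdot\mid Y)$, and let $\hat h$ be their average. Do the same for the second copy. Since $\mathbb E|\hat h_j-h_j|\le1/(2\sqrt r)$, replacing $h$ by $\hat h$ in both copies changes each summand of $\Gamma$ by at most $r^{-1/2}$.

By Lemma A.1(ii) and the chain rule for mutual information,

$$\sum_jI(Y_j;Z\mid Y_1,\dots,Y_{j-1})=I(Y;Z)\le r\log m.$$

Let $\delta_j$ be the square root of half the $j$th summand. Then $2\sum_j\delta_j\le\sqrt{2dr\log m}$. Redraw $Y_j$ from its conditional law given $Y_1,\dots,Y_{j-1}$, independently of $Z$. By Pinsker's inequality, this changes the law of $(Z,Y_j)$ by at most $\delta_j$ in total variation. By assumption, the new law dominates $\alpha\,\mathrm{Law}(Z)\otimes\omega_j$.

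For independent $U,\tilde U\sim\omega_j$, the difference $\tilde U-U$ is symmetric and satisfies $\mathbb E(\tilde U-U)_+\ge\operatorname{Var}(\omega_j)\ge\alpha$. By Jensen's inequality, two independent copies of $\hat h_j$ differ in mean absolute value by at least $\mathbb E|h_j-\bar x_j|$. The integrand in $\Gamma$ takes values in $[0,1]$, so the $j$th summand of $\Gamma$ is at least

$$\alpha^3\,\mathbb E|h_j-\bar x_j|-2\delta_j-r^{-1/2}.$$

Summing over $j$ and using (B.9), we obtain

$$\frac\Gamma d\ge\frac23\alpha^3\theta^2-\sqrt{\frac{2r\log m}d}-\frac1{\sqrt r}.$$

Take $r=\lceil36\alpha^{-6}\theta^{-4}\rceil$. If $\log m\le\alpha^6\theta^4d/(72r)$, the right side is at least $\alpha^3\theta^2/3$. Dividing $\Gamma$ by $2\sqrt d$ gives (4.2). ∎
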